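\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\vd}{\varphi_{\dagger}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title[Global Nonparametric IV with a Binary Instrument]{Global Identification and Iterative Estimation of Nonparametric Regressions with a Binary Instrument and Heterogeneous Compliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a nonparametric regression with a continuous endogenous regressor and a binary instrument that is independent of the error. We give primitive conditions under which the resulting nonlinear integral equation has only one differentiable solution, up to location. The control group selects on a scalar unobservable, while the response to the instrument may depend on any number of unobservables. One consequence is global identification in the Gaussian benchmark of this literature. For a bounded treatment without defiers, a quantile-matching iteration converges to the solution from every bounded starting value, whatever the degree of ill-posedness. Its sample version gives a uniform confidence band that remains valid for irrelevant instruments. With a relevant instrument, the width of the band attains the minimax rate over Lipschitz classes up to logarithms, and adapts to the unknown noise distribution.
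\end{abstract}

\maketitle

\section{Introduction}

A randomized encouragement takes two values, but the treatment it encourages often takes a continuum. Under the usual assumptions, the experiment reveals one weighted average of marginal effects (Angrist and Imbens, 1995). We ask when it reveals the whole response function, and how that function can then be computed.

The model is
\begin{equation}\label{FI}
Y=\vd(X)+U,\qquad U\ind W,\qquad W\in\{0,1\},
\end{equation}
with a scalar endogenous regressor $X$. Mean independence, as in Newey and Powell (2003), would supply two equations for $\vd$. Full independence supplies a continuum, but they are nonlinear.

Dunker et al.\ (2014) introduced regularized Newton methods for these equations. Centorrino, F\`eve and Florens (2019), henceforth CFF, develop the case of discrete instruments and a Landweber--Fridman estimator. This theory is local. Following Chen et al.\ (2014), CFF identify $\vd$ within a small ellipsoid of perturbations whose coefficients decay faster than the singular values of the linearized operator. Their algorithm must start in that ellipsoid, and one of their simulations shows it failing from a two-stage least squares start. They remark that global conditions are hard to interpret and to verify, and they leave inference open. Loh (2019) obtains global identification from a completeness-type condition on a linear operator in one more dimension, and proves that his condition is topologically generic. As far as we know, global identification has not been established even in the Gaussian example used by both Dunker et al.\ and CFF.

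Our main assumption is that $U=m(X_0)+\varepsilon$. Here $X_0$ is the treatment chosen without encouragement, $m$ is an unknown increasing function, and $\varepsilon$ is a shock of unknown distribution that is independent of treatment choices. We obtain three results.

First, $\vd$ is globally identified among differentiable functions in three settings: a bounded treatment without defiers, a first stage with a random coefficient, and an instrument that reallocates treatments without changing their distribution. The last contains the Gaussian example. There is no source condition and no restriction to a neighborhood of $\vd$. We also give a version that allows multidimensional selection in the control group.

Second, for a bounded treatment, an order-preserving iteration converges to $\vd$ from every bounded starting value. The only ill-posed operation in it is a univariate linear deconvolution.

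Third, running the iteration on an upper and a lower bound gives an honest uniform confidence band. When the characteristic function of $\varepsilon$ decays like $|\xi|^{-\beta}$, $\beta\ge1$, its width is $n^{-1/(2\beta+1)}$ up to logarithms. No estimator has a faster rate on our class.

The closest identification results are those of Torgovitsky (2015) and D'Haultf\oe uille and F\'evrier (2015); see Gunsilius (2023) for several treatments. They allow a nonseparable outcome equation, but need the rank of $X$ to be a control variable in both arms. The two arms can then be matched by a known map, which they iterate to a fixed point. With multidimensional first-stage heterogeneity such a control variable generally does not exist (Kasy, 2011). We restrict the outcome equation more, and replace their known map by an unknown Markov kernel. Our argument for a bounded treatment extends their fixed-point idea to a nonlinear maximum principle. Chernozhukov et al.\ (2024) follow another route, which requires a copula parameter to be the same in both arms.

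Section \ref{sec:id} treats identification. Section \ref{sec:est} describes the estimator and Section \ref{sec:asy} gives its properties. All proofs are in the Appendix.

\subsection*{Notations} We write $\eqd$ for equality in distribution, and $a\lesssim b$ if $a\le Cb$ for a constant $C$. A function $\varphi$ is a \emph{solution} if $Y-\varphi(X)\ind W$. Adding a constant to a solution gives a solution, so identification is understood up to location.

\section{Global identification under independence}\label{sec:id}

Let $X_0,X_1$ be potential treatments, with $X=X_W$ and $(X_0,X_1,U)\ind W$. Every distribution satisfying \eqref{FI} can be represented in this way. Both arms have positive probability.

\begin{assumption}[Sorting in the control group]\label{as:sort}
$X_0$ has cdf $F_0$ and a density $f_0$ that is continuous and positive on an open interval $\mathcal X$ and zero elsewhere. Moreover,
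\[
U=V+\varepsilon,\qquad V=m(X_0),\qquad \varepsilon\ind(X_0,X_1),\qquad E(\varepsilon)=0,
\]
where $m$ is differentiable and strictly increasing on $\mathcal X$, and the characteristic function of $\varepsilon$ is nonzero on a dense set.
\end{assumption}

This is the information structure of Olley and Pakes (1996), imposed in one arm only. Agents know their type $V$, their status quo choice increases with it, and $\varepsilon$ is realized afterwards. A decreasing $m$ is handled by changing the sign of $Y$. The choice $X_1$ may depend on $V$ and on other unobservables. The regression in the control group is
\[
\mu(x)=E(Y\mid X=x,W=0)=\vd(x)+m(x),
\]
and its residual is independent of $X$, which can be tested. The task is to separate $\vd$ from the selection bias $m$.

For a candidate $\varphi$, put $h=\vd-\varphi$. Each design below specifies the compliance pattern and the admissible candidates.

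\begin{assumption}[Compliance]\label{as:comp}
One of the following holds.
\begin{itemize}
\item[(A)] \emph{Bounded treatment.} $\mathcal X=(0,1)$, $m$ is continuous on $[0,1]$, and $X_0\le X_1\le1$. For every $\bar x<1$:
\begin{itemize}
\item[(A1)] for some $c>0$, $P(X_1\ge X_0+c\mid X_0)\ge c$ on $\{X_0\le\bar x\}$;
\item[(A2)] for some finite measure $\Lambda$,
\[
P(V\in dv,\ X_1\in dx,\ X_1\ne X_0,\ X_0\le\bar x)\le dv\,\Lambda(dx).
\]
\end{itemize}
A candidate is admissible if $h$ is continuous on $[0,1]$ and differentiable on $(0,1)$.
\item[(B)] \emph{Random coefficient.} $\mathcal X=\IR$, and $f_0(x)$ is nonincreasing for large $x$. For some $c,\bar b>0$, we have $c\le m'\le1/c$, and given $X_0$ the increment $X_1-X_0$ is supported on $[0,\bar b]$, with density between $c$ and $1/c$. A candidate is admissible if $h$ is bounded and differentiable.
\item[(C)] \emph{Reallocation.} $X_1\eqd X_0$, the pair $(X_0,X_1)$ has a positive density on $\mathcal X^2$, $E(V^2)<\infty$, and $V$ has a uniformly bounded density given $X_1$. A candidate is admissible if $h$ is differentiable and $E\,h(X_0)^2<\infty$.
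\end{itemize}
\end{assumption}

The inequality $X_1\ge X_0$ excludes defiers, as in Imbens and Angrist (1994). Condition (A1) asks for compliers at every level below the maximum. Condition (A2) says that a complier's choice does not reveal their type.

\begin{theorem}\label{th:id}
Under Assumptions \ref{as:sort} and \ref{as:comp}, every admissible solution equals $\vd$ up to a constant.
\end{theorem}

The proof has three steps. Let $k=m+h=\mu-\varphi$ be the selection bias implied by $\varphi$. Cancelling $\varepsilon$ shows that $\varphi$ is a solution if and only if
\begin{equation}\label{red}
k(X_0)\eqd V+h(X_1).
\end{equation}
Next, a critical point of $k$ would give the left side an unbounded density, which heterogeneous compliance cannot produce on the right. Thus $k$ is monotone, although this was not required of the candidate. Finally, for monotone $k$, equation \eqref{red} obeys a maximum principle in (A) and (B), and is the equality case of a rearrangement inequality in (C).

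\begin{example}[Partial take-up]
Let $X_1=X_0+\Theta(1-X_0)$, where $\Theta\in[0,1]$ is the share of the gap to the full dose that an individual closes. Given $X_0$, let $\Theta$ have a uniformly bounded density apart from possible atoms at $0$ and $1$, and a mean bounded away from zero. If $m$ is continuous on $[0,1]$ and $V$ has a bounded density, (A) holds. The dependence of $\Theta$ on $V$ is otherwise free.
\end{example}

\begin{example}[Linear first stage]
Let $X=X_0+BW$, with $(X_0,U)$ jointly normal and correlated. If $B$ is a nonzero constant, every $B$-periodic $h$ gives a solution. If $B$ is independent of $(X_0,U)$ and uniform on $[0,\bar b]$, then (B) holds. Heterogeneity in the first stage therefore restores identification. Part (B) is a nonlinear analogue of the theorem of Choquet and Deny (1960) on bounded harmonic functions of random walks.
\end{example}

The next result concerns Example 1 of Dunker et al.\ (2014) and of CFF.

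\begin{corollary}\label{co:gauss}
Given $W=w$, let $(X,U)$ be standard bivariate normal with correlation $\rho_w$. Then $\vd$ is globally identified among all $\varphi$ with $\varphi-\vd$ differentiable and square integrable if and only if $|\rho_0|\ne|\rho_1|$.
\end{corollary}

\begin{remark}
Under Assumption \ref{as:sort}, cancelling $\varepsilon$ shows that $E(h(X)\mid U,W)$ does not depend on $W$ exactly when $h(X_0)=E(h(X_1)\mid X_0)$. The conditional completeness assumption of CFF thus says that the compliance kernel has only constant harmonic functions.
\end{remark}

If monotone selection is also imposed on the competing models, we can drop (A2) and differentiability. We can also allow heterogeneous treatment effects, provided that there is no selection on gains.

\begin{corollary}\label{co:het}
Let $Y=\vd(X)+m(X_0)+\varepsilon(X)$, with $\vd$ and $m$ continuous on $[0,1]$, $m$ strictly increasing, $f_0$ positive on $(0,1)$, and $(X_0,X_1)\ind W$. Let $\varepsilon(\cdot)$ be a measurable mean-zero process, continuous in distribution and independent of $(X_0,X_1,W)$. Suppose that each $\varepsilon(x)$ has a characteristic function that is nonzero on a dense set. If $X_0\le X_1\le1$ and (A1) holds, then $\vd$ is identified among all models of this form.
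\end{corollary}

Exact sorting is not indispensable either. In the next result, the treatment only bounds the type from above, and both arms have two-dimensional densities. No first stage is specified.

\begin{theorem}\label{th:front}
In \eqref{FI}, let $U=V+\varepsilon$, where $V$ is bounded and $\varepsilon\ind(X,V,W)$ has a characteristic function that is nonzero on a dense set. Given $W=w$, let $(X,V)$ have a density $p_w$ supported in
\[
\Omega=\{(x,v):0\le x\le1,\ v\le m(x)\},
\]
where $m\in C^1[0,1]$ and $m'>0$. Suppose that $\Delta=p_1-p_0$ is $C^3$ on $\Omega$ and that $|\Delta(x,m(x))|\ge cx(1-x)$ for some $c>0$. Then every solution with $h\in C^1[0,1]$ equals $\vd$ up to a constant.
\end{theorem}

Relevance here means that the two densities differ along the frontier. For smooth $m$, an example is a small multiple of $\Delta=\partial_x[x(1-x)(m(x)-v)]\zeta(v)$, where $\zeta$ is a smooth cutoff equal to one on $[m(0),m(1)]$.

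\section{Estimation}\label{sec:est}

From now on $X\in[0,1]$. We normalize $\vd(1)=0$ and leave the intercept in $U$.

\begin{assumption}[Regularity]\label{as:reg}
$U=m(X_0)+\varepsilon$, with $\varepsilon\ind(X_0,X_1)$ and $E(\varepsilon)=0$. For a known $L\ge2$, the functions $\vd$ and $m$ are $L$-Lipschitz, $m$ is nondecreasing, $|m|\le L$, and $1/L\le f_0\le L$ on $[0,1]$. The shock $\varepsilon$ has a density bounded by $Le^{-|u|/L}$.
\end{assumption}

In the encouraged group, the residual $Y-\varphi(X)$ equals $R_\varphi+\varepsilon$, where
\[
R_\varphi=V+\vd(X_1)-\varphi(X_1).
\]
The law of $\varepsilon$ is that of the regression residual in the control group. Hence the cdf $H_\varphi$ of $R_\varphi$ is identified. Let $Q_\varphi$ be its left-continuous quantile function, with $Q_\varphi(0)=Q_\varphi(0+)$. Our iteration is
\begin{equation}\label{iter}
\varphi_{j+1}(x)=\mu(x)-Q_{\varphi_j}(F_0(x)).
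\end{equation}
It computes the distribution of types implied by $\varphi_j$ in the encouraged group, assigns these types by rank to the control group, and subtracts them from $\mu$.

The function $\vd$ is a fixed point. The map preserves order and commutes with the addition of constants, so it belongs to the class studied by Crandall and Tartar (1980). Matching by rank is familiar from Athey and Imbens (2006). A related fixed-point scheme is used to calibrate Bass martingales (Acciaio, Marini and Pammer, 2023).

We observe $n$ independent draws from each arm. Below, $C_0,C_1,C_2$ are large constants and $c_1$ is a small one, all depending only on $L$. Fix an even probability density $K(u)\asymp e^{-\sqrt{|u|}}$ whose characteristic function $\widetilde K$ vanishes outside $[-1,1]$; one is constructed in the Appendix.

\begin{enumerate}
\item From half of the control sample, compute the empirical cdf $\hat F$ of $X$ and a regressogram $\hat\mu$ with bins of width of order $(\log n/n)^{1/3}$. Set $\delta_0=C_0(\log n/n)^{1/3}$. From the remaining data, form $J=\lceil\log n\rceil^2$ disjoint batches with $n_1=\lfloor n/(2J)\rfloor$ observations per arm. Each iteration uses a new batch.

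\item Start from the bounds
\[
\varphi_0^+(x)=L(1-x),\qquad \varphi_0^-(x)=\max\{-L,\ \hat\mu(x)-\hat\mu(1)-2\delta_0\}.
\]

\item Given $\varphi$ and a batch, estimate $H_\varphi$ as follows. Let $\xi_l=\pi l/(4L)$ and $\tau=C_1(\log n/n_1)^{1/2}$. Let $\hat p_l$ and $\hat q_l$ be the empirical characteristic functions at $\xi_l$ of $Y-\varphi(X)$ in arm $1$ and of $Y-\hat\mu(X)$ in arm $0$. Take the largest integer $N\in[2,c_1/\delta_0]$ with
\begin{equation}\label{cut}
\tau N\Big(\sum_{|l|\le N}(1+|l|)^{-2}|\hat q_l|^{-2}\Big)^{1/2}\le\frac14 .
\end{equation}
Set $\hat\delta=C_2(\log N)^2/N$ and, for $|t|\le4L$,
\[
\hat H_\varphi(t)=\operatorname{Re}\sum_{|l|\le N}\widetilde K(l/N)\,\frac{\hat p_l}{\hat q_l}\,\frac1{8L}\int_{-4L}^te^{-i\xi_lu}\,du .
\]
Extend $\hat H_\varphi$ by $0$ on the left and $1$ on the right. If no $N$ qualifies or $\hat\delta\ge1$, set $\hat\delta=1$ and $\hat H_\varphi\equiv1/2$. The constants are chosen so that $\hat\delta\ge\delta_0$ whenever $\delta_0\le1$.

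\item For $j=0,\dots,J-1$, compute
\begin{align*}
m_j^-(x)&=\inf\{t:\hat H_{\varphi_j^+}(t+\hat\delta)\ge\hat F(x)-2\hat\delta\},\\
m_j^+(x)&=\sup\{t:\hat H_{\varphi_j^-}(t-\hat\delta)\le\hat F(x)+2\hat\delta\},
\end{align*}
and update
\[
\varphi_{j+1}^+=\min\{\varphi_j^+,\ \hat\mu+\hat\delta-m_j^-\},\qquad
\varphi_{j+1}^-=\max\{\varphi_j^-,\ \hat\mu-\hat\delta-m_j^+\}.
\]

\item Report the band $[\varphi_J^-,\varphi_J^+]$. The estimator is its midpoint.
\end{enumerate}

Step (3) is deconvolution with an estimated error distribution, as in Neumann (1997) and Dattner, Rei\ss\ and Trabs (2016). Our error sample is contaminated by $\mu-\hat\mu$, and $K$ is chosen to absorb this contamination. Further iterations can only narrow the band, so $J$ is not a regularization parameter.

\section{Asymptotic Properties}\label{sec:asy}

Convergence requires a quantitative form of relevance.

\begin{assumption}[Relevance]\label{as:rel}
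$m'\ge1/L$ almost everywhere, $X_1\ge X_0$, and $E(X_1-X_0\mid X_0)\ge(1-X_0)/L$.
\end{assumption}

Thus the instrument closes, on average, a fixed share of the gap to the maximal treatment. The distribution of compliance need not have a density. Fix $a\in(0,1/2]$.

\begin{theorem}\label{th:conv}
Let Assumptions \ref{as:reg} and \ref{as:rel} hold. For every bounded measurable $\varphi_0$, there is a constant $c$ such that the iterates \eqref{iter} satisfy
\[
\sup_{x\in[a,1]}|\varphi_j(x)-\vd(x)-c|\to0 .
\]
The convergence is geometric if $\mu-\varphi_0$ is nondecreasing and Lipschitz, in particular if $\varphi_0=\mu$.
\end{theorem}

The law of $\varepsilon$, which can make the problem arbitrarily ill-posed, plays no part in this result. It affects only the sampling error.

\begin{theorem}\label{th:band}
Let Assumption \ref{as:reg} hold and $n\ge n_0(L,a)$. With probability at least $1-1/n$, the following statements all hold.
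\begin{itemize}
\item[(i)] $\varphi_J^-\le\vd\le\varphi_J^+$ on $[0,1]$.
\item[(ii)] Under Assumption \ref{as:rel}, with $\delta$ the largest $\hat\delta$ over the batches,
\[
\sup_{[a,1]}(\varphi_J^+-\varphi_J^-)\le C(L,a)\,\delta\log(2/\delta).
\]
\item[(iii)] If in addition $|Ee^{i\xi\varepsilon}|\ge L^{-1}(1+|\xi|)^{-\beta}$ for all $\xi$ and some $\beta\ge1$, then
\[
\sup_{[a,1]}(\varphi_J^+-\varphi_J^-)\le C(L,a,\beta)\,(\log n)^4\,n^{-1/(2\beta+1)} .
\]
If instead $\varepsilon$ is normal, the bound is $C(L,a)(\log\log n)^3(\log n)^{-1/2}$.
\end{itemize}
\end{theorem}

Part (i) allows defiers, an irrelevant instrument and an exogenous regressor. The procedure does not use $\beta$. For honest bands in the mean-independence model, see Babii (2020).

\begin{theorem}\label{th:low}
Let $\beta\ge1$ and let $L$ be large enough. Let $\mathcal P$ be the class of models satisfying Assumptions \ref{as:reg} and \ref{as:rel} and the lower bound on $|Ee^{i\xi\varepsilon}|$ in Theorem \ref{th:band}(iii). There is $c>0$ such that, for all large $n$ and every estimator $\hat\varphi$,
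\[
\sup_{P\in\mathcal P}P\big(|\hat\varphi(1/2)-\vd(1/2)|\ge c\,n^{-1/(2\beta+1)}\big)\ge\tfrac14 .
\]
\end{theorem}

The exponent is that of deconvolving a Lipschitz cdf; see Hall and Lahiri (2008) for that problem. Hence the nonlinearity, the unknown compliance pattern and the unknown noise law together cost at most a logarithmic factor. For $\beta=1$, the exponent is that of Lipschitz regression with an exogenous regressor.

\section{Conclusions}

When the control group sorts on a scalar type, a binary instrument identifies a continuous response function under heterogeneous compliance. For bounded treatments, the monotonicity that gives identification also gives a globally convergent algorithm and valid inference.

The results have limits. They concern a scalar treatment, and they do not show that conditional completeness implies global identification in general. The estimation theory covers bounded treatments under exact sorting and Lipschitz smoothness. Its constants are conservative, and we do not claim that the rate for normal noise is optimal. Estimation in designs (B) and (C), and under Theorem \ref{th:front}, remains open.

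\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Acciaio, B., Marini, A. and Pammer, G. (2023). Calibration of the Bass local volatility model. arXiv:2311.14567.
\item Angrist, J. and Imbens, G. (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. \emph{JASA} 90.
\item Athey, S. and Imbens, G. (2006). Identification and inference in nonlinear difference-in-differences models. \emph{Econometrica} 74.
\item Babii, A. (2020). Honest confidence sets in nonparametric IV regression and other ill-posed models. \emph{Econometric Theory} 36.
\item Centorrino, S., F\`eve, F. and Florens, J.-P. (2019). Iterative estimation of nonparametric regressions with continuous endogenous variables and discrete instruments. arXiv:1905.07812, revised version.
\item Chen, X., Chernozhukov, V., Lee, S. and Newey, W. (2014). Local identification of nonparametric and semiparametric models. \emph{Econometrica} 82.
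\item Chernozhukov, V., Fern\'andez-Val, I., Han, S. and W\"uthrich, K. (2024). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.
\item Choquet, G. and Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris} 250.
\item Crandall, M. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. \emph{Proc. AMS} 78.
\item Dattner, I., Rei\ss, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. \emph{Bernoulli} 22.
\item D'Haultf\oe uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83.
\item Dunker, F., Florens, J.-P., Hohage, T., Johannes, J. and Mammen, E. (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. \emph{J. Econometrics} 178.
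\item Gunsilius, F. (2023). A condition for the identification of multivariate models with binary instruments. \emph{J. Econometrics} 235. Corrected version, arXiv:2607.01429.
\item Hall, P. and Lahiri, S. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. \emph{Ann. Statist.} 36.
\item Imbens, G. and Angrist, J. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.
\item Kasy, M. (2011). Identification in triangular systems using control functions. \emph{Econometric Theory} 27.
\item Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.
\item Neumann, M. (1997). On the effect of estimating the error density in nonparametric deconvolution. \emph{J. Nonparametr. Statist.} 7.
\item Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71.
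\item Olley, S. and Pakes, A. (1996). The dynamics of productivity in the telecommunications equipment industry. \emph{Econometrica} 64.
\item Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83.
\end{list}}

\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:id}}

In arm $w$, the residual $Y-\varphi(X)$ is the sum of the independent variables $V+h(X_w)$ and $\varepsilon$. We may divide by the characteristic function of $\varepsilon$ on a dense set and extend by continuity. Thus $\varphi$ is a solution if and only if \eqref{red} holds.

\begin{lemma}[No critical points]\label{le:fold}
Let \eqref{red} hold and let $k$ be differentiable at $x\in\mathcal X$. Suppose that $P(X_1\ne X_0\mid X_0)$ is bounded away from zero near $x$, and that the measure
\[
M(I)=P(V+h(X_1)\in I,\ X_1\ne X_0)
\]
has a bounded density near $k(x)$. Then $k'(x)\ne0$.
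\end{lemma}

\begin{proof}
The two variables in \eqref{red} coincide on $\{X_1=X_0\}$. Subtracting this event gives
\begin{equation}\label{M}
M(I)=P(k(X_0)\in I,\ X_1\ne X_0).
\end{equation}
Suppose that $k'(x)=0$ and fix $\eta>0$. For small $r$, $k$ maps $[x-r,x+r]$ into $I=[k(x)-\eta r,k(x)+\eta r]$. Then $r\lesssim M(I)\lesssim\eta r$, with constants independent of $\eta$. This is false for small $\eta$.
\end{proof}

\begin{lemma}[Maximum principle]\label{le:max}
Let $X_1\ge X_0$, let $h$ be continuous, and let \eqref{red} hold with $k$ strictly increasing. Let $x\in\mathcal X$ and $y>x$. Suppose that, for some $s>0$, $X_1\le y$ on $\{X_0\le x+s\}$ and $P(X_1\ge x+s\mid X_0)>0$ on $\{|X_0-x|<s\}$. Then both of the following are impossible:
\begin{itemize}
\item[(i)] $h(x')<h(x)$ for all $x'\in(x,y]$;
\item[(ii)] $h(x')>h(x)$ for all $x'>x$ in the domain of $h$.
\end{itemize}
\end{lemma}

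\begin{proof}
Let $R=V+h(X_1)$. By \eqref{red}, $P(R\le k(x))=F_0(x)$.

Suppose (i). If $X_0\le X_1\le x$, then $R\le k(X_1)\le k(x)$. If $X_0\le x<X_1$, then $R\le m(x)+h(x)=k(x)$. So $R\le k(x)$ on $\{X_0\le x\}$. Let $\eta=h(x)-\max_{[x+s,y]}h>0$. We also have $R\le k(x)$ on
\[
\{x<X_0<x+s,\ m(X_0)<m(x)+\eta,\ X_1\ge x+s\},
\]
an event of positive probability. Hence $P(R\le k(x))>F_0(x)$, a contradiction.

Suppose (ii). Then $R>k(x)$ on $\{X_0>x\}$. With $\eta=\min_{[x+s,y]}h-h(x)>0$, the same holds on
\[
\{x-s<X_0<x,\ m(X_0)>m(x)-\eta,\ X_1\ge x+s\}.
\]
Hence $P(R>k(x))>1-F_0(x)$, again a contradiction.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:id}, design (A)}
We first show that $k$ is strictly monotone. Let $x\in(0,1)$ with $k(x)\ne k(1)$. If $\bar x$ is close to $1$ and $X_0>\bar x$, then $V+h(X_1)$ is close to $k(1)$. So only the event $\{X_0\le\bar x\}$ contributes to $M$ near $k(x)$. By (A2), its contribution has density at most $\Lambda([0,1])$. Lemma \ref{le:fold} gives $k'(x)\ne0$.

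By Rolle's theorem, no component of $\{x\in[0,1]:k(x)\ne k(1)\}$ can have $k=k(1)$ at both ends. This set is therefore $[0,x^*)$ for some $x^*\in[0,1]$. If $x^*<1$, then $M$ has an atom at $k(1)$ by \eqref{M} and (A1). But $M$ is absolutely continuous by (A2). Hence $x^*=1$, so $k'$ has no zero in $(0,1)$ and $k$ is strictly monotone.

If $k$ were decreasing, $h=k-m$ would be strictly decreasing. Then $E\,h(X_1)<E\,h(X_0)$, contrary to \eqref{red}. So $k$ is increasing.

Fix $a\in(0,1)$. By (A1), Lemma \ref{le:max} applies at every $x\in(0,1)$ with $y=1$. Hence the largest maximizer and the largest minimizer of $h$ on $[a,1]$ both equal $1$. So $h$ is constant on $[a,1]$, and $a$ was arbitrary. \qed

\subsubsection{Proof of Theorem \ref{th:id}, design (B)}
Since $h$ is bounded, $V+h(X_1)$ lies in a given bounded set only if $(X_0,X_1)$ lies in a compact set. There $(V,X_1)$ has a bounded density, so $M$ has a locally bounded density. By Lemma \ref{le:fold}, $k$ is strictly monotone. It is increasing because $h$ is bounded and $m'\ge c$. Lemma \ref{le:max} applies whenever $y>x+\bar b$.

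If $h(x)<\liminf_{+\infty}h$ for some $x$, then $h$ has a largest minimizer on $[x,\infty)$, contrary to Lemma \ref{le:max}(ii). After adding a constant, we may thus assume that $h\ge0$ and that $h(x_n)\to0$ for some $x_n\to+\infty$.

We claim that, for any such sequence, $h\to0$ uniformly on $[x_n,x_n+\bar b/2]$. Write $x=x_n$ and $\delta=h(x)$, with $n$ large. We have $P(V+h(X_1)>k(x))=P(X_0>x)$, and the first event contains $\{X_0>x+\delta/c\}$. Therefore
\begin{equation}\label{fw}
P(X_0\le x,\ V+h(X_1)>k(x))\le f_0(x)\delta/c .
\end{equation}
Suppose that $h(y)=\eta>3\delta$ for some $y\in[x,x+\bar b/2]$, and put $\ell=\min\{c\eta/3,\bar b/4\}$. As $k$ increases and $m'\le1/c$, we have $h\ge2\eta/3$ on $[y,y+\ell]$. On the event $\{x-\ell<X_0<x,\ y<X_1<y+\ell\}$, it follows that
\[
V+h(X_1)\ge m(x)+\eta/3>k(x).
\]
This event has probability at least $c\ell^2f_0(x)$. By \eqref{fw}, $c^2\ell^2\le\delta$, which proves the claim.

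Four applications of the claim give $h\to0$ uniformly on $[x_n,x_n+2\bar b]$. Fix $a\in\IR$. By Lemma \ref{le:max}(i), the largest maximizer of $h$ on $[a,x_n+2\bar b]$ is at least $x_n+\bar b$. Letting $n\to\infty$ gives $h(a)=0$. \qed

\subsubsection{Proof of Theorem \ref{th:id}, design (C)}
Conditioning on $X_1$ shows that $M$ has a bounded density. So $k$ is strictly monotone by Lemma \ref{le:fold}.

Put $Z=m(X_0)-m(X_1)$. Equation \eqref{red} reads $k(X_0)\eqd k(X_1)+Z$, whence $2E[k(X_1)Z]+E(Z^2)=0$. If $k$ is decreasing, the rearrangement inequality gives $E[k(X_1)Z]\ge0$. Then $Z=0$, which contradicts the existence of a joint density.

So $k$ is increasing. Let $X'=k^{-1}(V+h(X_1))$, which has the law of $X_0$. Then
\[
E[k(X')-m(X_0)]^2=E\,h(X_1)^2=E\,h(X')^2=E[k(X')-m(X')]^2 .
\]
Hence $E[k(X')m(X_0)]=E[k(X')m(X')]$. By Hoeffding's covariance identity,
\[
\iint\big[F_0(\min\{s,t\})-P(X'\le s,X_0\le t)\big]\,dk(s)\,dm(t)=0 .
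\]
The integrand is continuous and nonnegative, and $dk\,dm$ has full support. So the integrand vanishes and $X'=X_0$ almost surely. This means that $h(X_1)=h(X_0)$ almost surely. Since the joint density is positive, $h$ is constant. \qed

\subsubsection{Proof of Corollary \ref{co:gauss}}
Let $|\rho_0|\ne|\rho_1|$. After relabelling the arms and changing the sign of $Y$, we have $\rho_0>|\rho_1|$. Put $r=\rho_1/\rho_0$. The design is represented by
\[
U=\rho_0X_0+\varepsilon,\qquad X_1=rX_0+\sqrt{1-r^2}\,Z,
\]
with $X_0,Z$ standard normal, $\varepsilon\sim N(0,1-\rho_0^2)$, and all three independent. Design (C) applies. If $\rho_1=\pm\rho_0$, every even $h$ gives a solution. \qed

\subsubsection{Proof of Corollary \ref{co:het}}
By continuity, the control group determines $\mu(x)$ and the law of $\varepsilon(x)$ for every $x$. Dividing characteristic functions conditionally on $X$ in arm $1$ then determines the law of $(X_1,\vd(X_1)+V)$. If a second model with response function $\varphi$ generates the same data, its selection function is $k=\mu-\varphi$, and \eqref{red} holds. This $k$ is continuous and strictly increasing by assumption. The last paragraph of the proof for design (A) applies. \qed

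\subsubsection{Proof of Theorem \ref{th:front}}
Cancelling $\varepsilon$ gives $V\ind W$ and $V+h(X)\ind W$. Extend $\Delta$ by zero and let $G(x,v)=\int_x^1\Delta(x',v)\,dx'$. Since $V\ind W$, we have $G(0,\cdot)=G(1,\cdot)=0$ and $G(x,v)=0$ for $v\ge m(x)$. Differentiating $G(x,m(x))=0$ gives
\[
A(x):=-\partial_vG(x,m(x)-)=-\Delta(x,m(x))/m'(x).
\]
After relabelling the arms, $A(x)\gtrsim x(1-x)$.

Let $\Gamma=\partial_v^2G$ on $\Omega$. It has bounded first derivatives and vanishes for $x=0$ and $x=1$. The point $(x,v)$ is joined within $\Omega$ to the side $x=1$ by a path of length $1-x$, and to the side $x=0$ by a path of length $O(x)$. So $|\Gamma(x,v)|\lesssim A(x)$.

Let $k=m+h$ and $\psi\in C_c^\infty(\IR)$. Integrating by parts once in $x$ and twice in $v$,
\begin{align*}
0&=\iint\psi'(v+h(x))\Delta\,dv\,dx=\iint\psi''(v+h(x))h'(x)G\,dv\,dx\\
&=\int\psi(k)Ah'\,dx+\iint_\Omega\psi(v+h(x))h'(x)\Gamma\,dv\,dx .
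\end{align*}
Hence the image of the signed measure $Ah'\,dx$ under $k$ has a density $\sigma$, and
\begin{equation}\label{volt}
|\sigma(t)|\lesssim\int_{\{k>t\}}A|h'|\,dx .
\end{equation}

By uniform continuity of $h'$, we can split $[0,1]$ into finitely many intervals, on each of which either $h'\le0$ or $k'\ge\frac12\min m'$. So the image of $A(h')_+dx$ has a bounded density. By \eqref{volt}, so does the image of $A(h')_-dx$. At an interior zero of $k'$, we would have $A(h')_-=Am'>0$. The argument of Lemma \ref{le:fold} excludes this.

Thus $k$ is strictly monotone, and $\sigma(k(x))=A(x)h'(x)/|k'(x)|$ almost everywhere. Now \eqref{volt} gives $A(x)|h'(x)|\lesssim\int_{\{k>k(x)\}}A|h'|$, where the domain is $(x,1]$ for all $x$ or $[0,x)$ for all $x$. Gronwall's inequality gives $h'=0$. \qed

\subsection{Proofs for Section \ref{sec:asy}}

Under Assumption \ref{as:rel}, we use the coordinate $z=m(1)-m(x)\in[0,\bar z]$, where $\bar z\le L$. Let $D_w=m(1)-m(X_w)$, and let $F$ be the cdf of $D_0$. Then $F(z)=1-F_0(x)$ and $L^{-2}\le F'\le L^2$ on $[0,\bar z]$. To a candidate $\varphi$, associate
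\[
g(z)=z+\varphi(x)-\vd(x),\qquad D^g=D_0-D_1+g(D_1)=m(1)-R_\varphi .
\]
The truth corresponds to $g(z)=z$, and \eqref{iter} becomes
\begin{equation}\label{giter}
g_{j+1}(z)=m(1)-Q_{\varphi_j}(1-F(z)).
\end{equation}
Adding a constant to $g$ adds it to $D^g$. Put $z^*=m(1)-m(a/2)$.

\begin{lemma}\label{le:bar}
There is $\gamma=\gamma(L,a)\in(0,1)$ such that, for all $\lambda\ge0$:
\begin{itemize}
\item[(i)] if $z\le z^*$ and $g(y)\le(1+\lambda)y$ on $[0,z]$, then $P(D^g\le(1+\gamma\lambda)z)\ge F(z)$;
\item[(ii)] if $z\le\bar z$ and $g(y)\ge y/(1+\lambda)$ on $[0,\bar z)$, then $P(D^g<z/(1+\gamma\lambda))\le F(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega=1/(2L^3)$. The ratio $(D_0-D_1)/D_0$ lies in $[0,1]$ and has conditional mean at least $2\omega$ given $X_0$. So it is at least $\omega$ with conditional probability at least $\omega$. By randomizing, we obtain an event $S$ of probability $\omega$, independent of $D_0$, on which $D_1\le(1-\omega)D_0$.

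Put $\theta=\lambda/(1+\lambda)$, $\omega'=\min\{\omega/2,a/(2L^2)\}$, $\kappa=\omega\omega'/(4L^4)$ and $\gamma=1-\kappa$. Then $1+\gamma\lambda=(1+\lambda)(1-\kappa\theta)$.

(i) If $D_0\le(1-\kappa\theta)z$, then $D^g\le(1+\lambda)D_0\le(1+\gamma\lambda)z$. On $S\cap\{D_0\le(1+\omega'\theta)z\}$, we have $D_1\le z$ and
\[
D^g\le(1+\lambda)(1-\omega\theta)D_0\le(1+\gamma\lambda)z .
\]
Since $(1+\omega')z^*\le\bar z$, the probability in (i) is at least
\[
(1-\omega)F((1-\kappa\theta)z)+\omega F((1+\omega'\theta)z)\ge F(z)+\theta z\Big(\frac{\omega\omega'}{L^2}-L^2\kappa\Big)\ge F(z).
\]

(ii) We have $D^g\ge D_0-\theta D_1$. This is always at least $D_0/(1+\lambda)$, and on $S$ it is at least $(1+\omega\theta)D_0/(1+\lambda)$. Moreover, $1/(1-\kappa\theta)\le1+2\kappa\theta$ and $(1+2\kappa\theta)/(1+\omega\theta)\le1-\omega\theta/4$. So the probability in (ii) is at most
\[
(1-\omega)F((1+2\kappa\theta)z)+\omega F((1-\omega\theta/4)z)\le F(z)+\theta z\Big(2L^2\kappa-\frac{\omega^2}{4L^2}\Big)\le F(z).\qedhere
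\]
\end{proof}

\subsubsection{Proof of Theorem \ref{th:conv}}
Consider the inequalities
\begin{equation}\label{sand}
g_j(z)-c\ge\frac z{1+\lambda}-\eta\ \text{ on }[0,\bar z),\qquad g_j(z)-c\le(1+\lambda)z+\eta\ \text{ on }[0,z^*).
\end{equation}
If they hold, they also hold for $g_{j+1}$ with $\gamma\lambda$ in place of $\lambda$. The first follows from \eqref{giter} and Lemma \ref{le:bar}(ii). For the second, apply Lemma \ref{le:bar}(i) at $z'>z$ and let $z'\downarrow z$.

For any bounded $\varphi_0$, the function $g_1$ is bounded, nondecreasing and continuous at $0$. Take $c=g_1(0)$. For each $\eta>0$, \eqref{sand} holds at $j=1$ with a finite $\lambda$. Hence $\limsup_j\sup_{[0,z^*)}|g_j(z)-z-c|\le\eta$, and $\eta$ is arbitrary.

If $\mu-\varphi_0$ is nondecreasing and Lipschitz, then $0\le g_0(z)-g_0(0)\lesssim z$. For large $j$, \eqref{sand} holds for $g_0$ with $c=g_0(0)$, $\lambda=\gamma^{-j/2}$ and $\eta=L\gamma^{j/2}$. After $j$ steps the error is $O(\gamma^{j/2})$. \qed

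\subsubsection{The deconvolution step}
We first construct $K$. Compactly supported cutoff functions of Gevrey order $3/2$ exist, and their Fourier transforms are $O(e^{-c|u|^{2/3}})$. They give a real function $\chi$ whose Fourier transform equals one on $[-1,1]$. After squaring, they also give an even probability density $K_0$ with spectrum in $[-1,1]$. All of $\chi,\chi',K_0$ are $O(e^{-2\sqrt{|u|}})$. Let $\rho(u)=e^{-\sqrt{|u|}}$ and $K=K_0*\rho/\int\rho$. Since
\begin{equation}\label{wt}
e^{-\sqrt{|v|}}\le\rho(u-v)/\rho(u)\le e^{\sqrt{|v|}},
\end{equation}
we have $K\asymp\rho$.

\begin{lemma}\label{le:dec}
Let Assumption \ref{as:reg} hold. Let $\varphi$ and $\hat\mu$ be fixed, with $|\varphi|\le L$ and $|\hat\mu-\mu|\le\delta_0$. For large $n$, with probability at least $1-n^{-2}$,
\begin{equation}\label{levy}
H_\varphi(t-\hat\delta)-\hat\delta\le\hat H_\varphi(t)\le H_\varphi(t+\hat\delta)+\hat\delta\qquad\text{for all }t.
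\end{equation}
On the same event, $\hat\delta\lesssim(\log n)^3n^{-1/(2\beta+1)}$ and $\hat\delta\lesssim(\log\log n)^2(\log n)^{-1/2}$, respectively, in the two cases of Theorem \ref{th:band}(iii).
\end{lemma}

\begin{proof}
Write $R=R_\varphi$ and $r=(\mu-\hat\mu)(X_0)$, so that $|R|\le3L$ and $|r|\le\delta_0$. The two samples consist of draws of $R+\varepsilon$ and $r+\varepsilon$. Let $p_l$ and $q_l$ be their characteristic functions at $\xi_l$. By Hoeffding's inequality, with probability at least $1-n^{-3}$, both $|\hat p_l-p_l|$ and $|\hat q_l-q_l|$ are at most $\tau$ for all $|l|\le n$. We work on this event. We may assume $\hat\delta<1$, since otherwise \eqref{levy} is trivial.

By \eqref{cut}, $|\hat q_l|\ge2\tau$ and hence $|q_l|\asymp|\hat q_l|$ for $|l|\le N$. Since $|\xi_lr|\le c_1\le1$,
\[
p_l/q_l=Ee^{i\xi_lR}/Ee^{i\xi_lr},\qquad |p_l/q_l|\le2 .
\]
Let $\bar H$ be $\hat H_\varphi$ with $p_l/q_l$ in place of $\hat p_l/\hat q_l$.

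\emph{Bias.} Put $b=4L/(\pi N)$. Let $\nu$ be the law of $r/b$, which is supported in $[-c_1,c_1]$. Consider the Banach space of real functions with spectrum in $[-1,1]$ and finite norm $\sup|f|/\rho$. On this space,
\[
\mathcal Bf:=f-f*\nu=f*(\chi-\chi*\nu),
\]
so $\|\mathcal B\|\lesssim c_1$ by \eqref{wt}. For small $c_1$, the function $K_r=\sum_{i\ge0}\mathcal B^iK$ satisfies $|K_r-K|\le K/2$ and $K_r*\nu=K$. It is therefore a probability density.

Let $\zeta$ have density $K_r$ and be independent of $R$. Then $Ee^{i\xi_l(R+b\zeta)}$ equals $\widetilde K(l/N)p_l/q_l$ for $|l|\le N$ and vanishes otherwise. Thus $\bar H$ is the cdf of $R+b\zeta$ reduced modulo $8L$ to $[-4L,4L)$. For large $C_2$, $P(|b\zeta|>\hat\delta)\le1/N$. No reduction occurs when $|b\zeta|\le\hat\delta$. Hence
\[
H_\varphi(t-\hat\delta)-1/N\le\bar H(t)\le H_\varphi(t+\hat\delta)+1/N .
\]

\emph{Sampling error.} Put $s_N^2=\sum_{|l|\le N}(1+|l|)^{-2}|q_l|^{-2}\ge1$. Then $\tau Ns_N\lesssim1$ by \eqref{cut}. We have
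\[
\frac{\hat p_l}{\hat q_l}-\frac{p_l}{q_l}=\frac{\hat p_l-p_l}{q_l}-\frac{p_l}{q_l}\,\frac{\hat q_l-q_l}{q_l}+O\Big(\frac{\tau^2}{|q_l|^2}\Big),
\]
and the weight of this difference in $\hat H_\varphi(t)-\bar H(t)$ is $O(1/(1+|l|))$. The remainders contribute $O(N\tau^2s_N^2)=O(1/N)$.

For fixed $N$ and $t$, each of the two linear terms is a centered sample mean of a trigonometric polynomial whose coefficients have $\ell^2$ norm $O(s_N)$. The polynomial is bounded by $O(\sqrt Ns_N)$. Its variance is $O(s_N^2)$, because $\varepsilon$ modulo $8L$ has a bounded density. Apply Bernstein's inequality to all $N\le n$ with $s_N<\infty$, and to all $t$ in a grid of mesh $n^{-2}$. Outside an event of probability $n^{-3}$, the linear terms are $O(s_N(\tau+\sqrt N\tau^2))$. This is $O(1/N)$ at the selected $N$. Between grid points, $\hat H_\varphi-\bar H$ has derivative $O(N)$. So $\sup_t|\hat H_\varphi-\bar H|\lesssim1/N$, and \eqref{levy} follows for large $C_2$.

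\emph{Size of $\hat\delta$.} For $|l|\le c_1/\delta_0$, we have $|q_l|\ge|Ee^{i\xi_l\varepsilon}|/2$. In the first case, $s_N\lesssim N^{\beta-1/2}$. For a small $c$ and all $N\le\min\{c\tau^{-2/(2\beta+1)},c_1/\delta_0\}$, we then have $\min_{|l|\le N}|q_l|\ge2\tau$, and \eqref{cut} holds. Since $\tau^2\asymp(\log n)^3/n$ and $\beta\ge1$, the first bound follows. For normal $\varepsilon$, the variance is bounded in terms of $L$, and the same argument applies for $N\le c\sqrt{\log n}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:band}}
With probability at least $1-n^{-2}$, both $|\hat F-F_0|$ and $|\hat\mu-\mu|$ are at most $\delta_0$ everywhere. The first bound is the Dvoretzky--Kiefer--Wolfowitz inequality. The second follows from the Lipschitz property of $\mu$ and from Bernstein's inequality for the bin counts and the bin means of $\varepsilon$.

(i) We have $\vd(x)=\mu(x)-m(x)\ge\mu(x)-\mu(1)$, so $-L\le\varphi_0^-\le\vd\le\varphi_0^+\le L$. Suppose that the same holds at step $j$. The next batch is independent of $\varphi_j^\pm$, so Lemma \ref{le:dec} applies to both functions. On its event,
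\[
\hat H_{\varphi_j^+}(m(x)+\hat\delta)\ge P(V\le m(x))-\hat\delta\ge\hat F(x)-2\hat\delta,
\]
and hence $m_j^-(x)\le m(x)$. For every $t<m(x)$,
\[
\hat H_{\varphi_j^-}(t-\hat\delta)\le P(V\le t)+\hat\delta\le\hat F(x)+2\hat\delta,
\]
and hence $m_j^+(x)\ge m(x)$. So the bounds hold at step $j+1$. The total probability of failure is at most $(2J+1)n^{-2}\le1/n$.

(ii) Let $g_j^\pm$ correspond to $\varphi_j^\pm$, and put $\delta'=5L^2\delta$. We may assume that $\delta$ is small, because the width never exceeds $2L$.

Suppose that $g_j^+(y)\le(1+\lambda)y+\eta$ on $[0,z+\delta']$, where $z+\delta'\le z^*$ and $\lambda\le2L^2$. By \eqref{levy}, every $t$ in the set defining $m_j^-(x)$ satisfies $H_{\varphi_j^+}(t+2\delta)\ge F_0(x)-4\delta$. On the other hand, Lemma \ref{le:bar}(i) at $z+\delta'$ gives
\[
P\big(R_{\varphi_j^+}<m(1)-(1+\gamma\lambda)(z+\delta')-\eta\big)\le F_0(x)-5\delta .
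\]
Thus $m_j^-(x)+2\delta\ge m(1)-(1+\gamma\lambda)(z+\delta')-\eta$, and
\[
g_{j+1}^+(z)\le2\delta+m(1)-m_j^-(x)\le(1+\gamma\lambda)z+\eta+C\delta .
\]
Since $g_0^+(z)\le(1+2L^2)z$, induction gives
\begin{equation}\label{up}
g_j^+(z)\le(1+2L^2\gamma^j)z+Cj\delta\qquad\text{for }0\le z\le z^*-j\delta' .
\end{equation}

Suppose next that $g_j^-(y)\ge y/(1+\lambda)-\eta$ for all $y$. Every $t$ in the set defining $m_j^+(x)$ satisfies $H_{\varphi_j^-}(t-2\delta)\le F_0(x)+4\delta$. For $z\ge\delta'$, Lemma \ref{le:bar}(ii) at $z-\delta'$ gives
\[
H_{\varphi_j^-}\Big(m(1)-\frac{z-\delta'}{1+\gamma\lambda}+\eta\Big)\ge F_0(x)+5\delta .
\]
It follows that
\[
g_{j+1}^-(z)\ge-2\delta+m(1)-m_j^+(x)\ge\frac z{1+\gamma\lambda}-\eta-C\delta .
\]
For $z<\delta'$, the final bound holds because $g_{j+1}^-\ge g_j^-\ge-\eta$. Initially, $g_0^-(z)\ge-4\delta\ge z/(1+L/\delta)-5\delta$. Hence
\begin{equation}\label{lo}
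g_j^-(z)\ge\frac z{1+\gamma^jL/\delta}-5\delta-Cj\delta .
\end{equation}

Take the least $j$ with $\gamma^j\le\delta^2$. Then $j\lesssim\log(1/\delta)$, and $j\le J$ for large $n$ because $\delta\ge\delta_0$. For small $\delta$, the range in \eqref{up} contains all $z$ that correspond to $x\in[a,1]$. The bands are nested, so \eqref{up} and \eqref{lo} prove (ii).

(iii) This follows from (ii) and the last assertion of Lemma \ref{le:dec}. \qed

\subsubsection{Proof of Theorem \ref{th:low}}
Let $X_0$ be uniform and $X_1=1$. Let $\varepsilon+\beta$ have the Gamma density $f_\beta(u)\propto u^{\beta-1}e^{-u}$ on $u>0$. Choose $\psi\in C_c^\infty(-1,1)$ with $\psi(0)\ne0$, $|\psi'|\le1/2$, and $\int u^l\psi(u)\,du=0$ for integers $0\le l\le\beta$.

In the first model, $m(x)=x$. In the second, $m$ is the inverse of $v\mapsto v+b\psi((v-1/2)/b)$, with $b\le1/4$. In both, $\vd(x)=x-m(x)$. The two models belong to $\mathcal P$ for large $L$, and their values of $\vd(1/2)$ differ by at least $\frac23b|\psi(0)|$. They give the same distribution in the control group.

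In arm $1$, $Y=V+\varepsilon$. Under the first model, the density of $Y+\beta$ is $\gtrsim e^{-y}$ for $y\ge1/4$. Under the second, it changes by $f_\beta*d$, where $d(v)=\psi'((v-1/2)/b)$. This change is supported in $[1/4,\infty)$. Let $\widetilde d$ be the Fourier transform of $d$. At $\omega=\xi-i/2$, the vanishing moments give $|\widetilde d(\omega)|\lesssim b\min\{|b\omega|^\beta,|b\omega|^{-1}\}$. By Plancherel's identity, the chi-squared divergence is at most a constant times
\[
\int(f_\beta*d)(y)^2e^y\,dy=\frac1{2\pi}\int|\omega|^{-2\beta}|\widetilde d(\omega)|^2\,d\xi\lesssim b^{2\beta+1}.
\]
Take $b=c\,n^{-1/(2\beta+1)}$ with $c$ small. The laws of the two samples are then within $1/2$ in total variation, and Le Cam's two-point inequality gives the result. \qed

\end{document}
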